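# Sharp dimension thresholds for Gaussian calibration of robust max-CUSUM statistics under β-mixing dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large the dimension $p$ may be before Gaussian critical values stop working for the truncated max-CUSUM test of a mean break. The null model is a stationary vector series with coordinatewise $2+\delta$ moments, long-run variances bounded away from zero, and β-mixing coefficients $O(k^{-a})$ with $a>(2+\delta)/\delta$. The long-run covariance matrix may be singular. Let $u$ be the truncation level and $L=\log(np)$. Gaussian approximation holds, and a block multiplier test has asymptotically exact size, when $u^2L^3(n/L)^{2/(a+1)}$ is smaller than $n$ by a suitable power of $\log n$. For $\delta\le2$ and the usual truncation levels, nothing more is needed. In general we also require either a second growth condition or domination of the block covariance by the long-run covariance. When the same quantity exceeds $n$ by a suitable power of $\log n$, with $\log^2n\le\log p\le\sqrt n$ and $u\le\sqrt n$, the size of the Gaussian-calibrated test can tend to one. For simultaneous inference on the mean vector with $\delta\le2$, the threshold is $\log p=n^{\theta_\star}$, where
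$$\theta_\star=\frac{a\delta-2-\delta}{a(4+3\delta)+2+\delta}.$$
Above this exponent, no estimator attains the Gaussian confidence band. Geometric mixing is also covered.

**Keywords:** robust change-point inference; high-dimensional central limit theorem; β-mixing; heavy tails; block multiplier bootstrap; lower bounds

**Mathematics Subject Classification:** Primary 60F05, 62M10, 62H15; Secondary 62G09, 62G35

## 1. Introduction

A test for a structural break can be used only when its critical value can be computed. For a maximum over many coordinates, the usual approach replaces the data by Gaussian vectors with the same long-run covariance. Heavy tails and temporal dependence both limit the dimension at which this replacement is accurate.

This paper locates that limit for the truncated max-CUSUM statistic of Alnssyan, Alsubie and Dar [1]. Their thresholds involve unspecified constants, and they propose Gaussian or block multiplier calibration as an open direction. We work with their moment and mixing model, and we do not require the cross-sectional covariance to be invertible.

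For bounded independent vectors with general covariance, the range $\log p=o(n^{1/7})$ of [7] was improved to $o(n^{1/5})$ in [10]. The exponent $1/3$ was reached for nonsingular covariance in [11]. Robust means of independent data are treated in [14, 16]. A bound with exponent $1/3$ for bounded independent vectors, and the resulting exponent $\delta/(4+3\delta)$ for winsorized means, appear in [19], so we claim no novelty for our upper bounds in the independent case. Results for time series include [4, 9, 13, 20] and the self-normalized moderate deviations of [21]. For example, the bound of [4] for strongly mixing sequences contains the term $n^{-1/9}(\log p)^{7/6}$, which requires $\log p=o(n^{2/21})$. To our knowledge, matching upper and lower thresholds under β-mixing with general covariance were not available.

There are four contributions. First, we prove a nonasymptotic Gaussian approximation governed by $R_1=uhL^{3/2}/\sqrt n$, where $h\asymp(n/L)^{1/(a+1)}$ under polynomial mixing. A second term is present unless a covariance domination condition holds, but it is of no larger order when $\delta\le2$ and $u$ is at the usual levels. Second, we show that a block multiplier procedure calibrates the self-normalized test of [1] in the same range. Third, we show that the condition on $R_1$ is necessary up to logarithms, for $1\le u\le\sqrt n$ and $\log^2n\le\log p\le\sqrt n$. Fourth, we obtain the exact exponent $\theta_\star$ for Gaussian confidence bands for the mean, with a converse that applies to every estimator. The positive half of this result needs the domination condition only when $\delta>2$.

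The main tool bounds the third derivative of a smoothed maximum by a Fisher information form. That form changes by at most a constant factor under small shifts, which allows Stein's method to handle dependent neighboring blocks.

**Organization.** Section 2 defines the statistics and assumptions. Section 3 develops the smoothing and comparison inequalities. Section 4 states and proves the main results. Section 5 records the exponents and their practical meaning, and Section 6 concludes.

## 2. Model, estimands, and procedures

### 2.1. The null model and truncated contrasts

Calibration concerns the hypothesis of no break, so throughout
$$X_t=\mu+\varepsilon_t\in\mathbb R^p,\qquad 1\le t\le n,$$
where $(\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary and centered, and $n\ge3$. Let $\mathcal T_u$ clip each coordinate to $[-u,u]$, with $u\ge1$, and set
$$Z_t=\mathcal T_u(X_t)-\mathbb E\mathcal T_u(X_t),\qquad \Gamma_u(r)=\mathbb EZ_0Z_r^\top,\qquad \Sigma_u=\sum_{r\in\mathbb Z}\Gamma_u(r).$$
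The value $u=\infty$ means no truncation.

A family $\mathcal W$ of at most $n$ weight sequences is *admissible* if, for a fixed $B$, every $w\in\mathcal W$ satisfies
$$\max_t|w(t)|\le B,\qquad \sum_t|w(t+1)-w(t)|\le B,\qquad \frac1n\sum_tw(t)^2=1.$$
Define
$$M(\mathcal W;Z)=\max_{w\in\mathcal W}\Big\|n^{-1/2}\sum_{t=1}^nw(t)Z_t\Big\|_\infty .$$
Its Gaussian counterpart is $M(\mathcal W;G)$, where $G_1,\dots,G_n$ are independent $N(0,\Sigma_u)$ vectors.

Two families matter here. For fixed $\gamma\in(0,1/2)$ and $\gamma n\le k\le(1-\gamma)n$, the CUSUM weights are
$$w_k(t)=\sqrt{\tfrac{n-k}{k}}\,\mathbf 1\{t\le k\}-\sqrt{\tfrac{k}{n-k}}\,\mathbf 1\{t>k\}.$$
They sum to zero, so $M(\mathcal W;Z)$ is the observable statistic $T_u$ of [1]. The single weight $w\equiv1$ gives the centered error of the truncated mean $\widehat\mu_u=n^{-1}\sum_t\mathcal T_u(X_t)$.

### 2.2. Heavy tails, dependence, and nondegeneracy

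**Assumption 2.1** (β-mixing). *The coefficients of the vector process satisfy $\beta(k)\le\bar\beta(k)$, where either $\bar\beta(k)=c_0k^{-a}$ with $a>1$, or $\bar\beta(k)=c_0e^{-c_1k}$.*

**Assumption 2.2** (Moments or bounded truncation). *One of the following holds.*

*(a) For $q=2+\delta>2$, we have $\max_j\|\varepsilon_{0,j}\|_q\le c_2$. In the polynomial case, $a>q/\delta$.*

*(b) We have $u\le c_2$.*

**Assumption 2.3** (Coordinatewise nondegeneracy). *$\min_j(\Sigma_u)_{jj}\ge c_3>0$.*

The next condition is used only where it is named.

**Assumption 2.4** (Covariance domination). *For every $k\ge1$, $k^{-1}\operatorname{Cov}(Z_1+\dots+Z_k)\preceq A\Sigma_u$.*

**Remark 2.5.** Assumption 2.4 excludes over-differenced linear combinations but permits singular covariance. It holds with $A=1$ if every $\Gamma_u(r)+\Gamma_u(r)^\top$ is positive semidefinite. It also holds if the spectral density matrix is uniformly bounded and the eigenvalues of $\Sigma_u$ are bounded away from zero.

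Constants in $\lesssim$ depend only on $B$ and the constants in these assumptions.

### 2.3. Block self-normalization and multiplier calibration

Put $L=\log(np)$. Let $h=\lceil(n/L)^{1/(a+1)}\rceil$ in the polynomial case and $h=\lceil c_1^{-1}\log n\rceil$ in the geometric case. In both cases,
$$n\bar\beta(h)\lesssim hL,\qquad \sum_{r\ge h}\bar\beta(r)\lesssim h\bar\beta(h).\tag{2.1}$$

As in [1], let $\widehat s_j^2$ be $h^{-1}$ times the empirical variance of the $\lfloor n/h\rfloor$ consecutive sums of $h$ values of $\mathcal T_u(X_{t,j})$. Let $\widehat M$ be $M(\mathcal W;Z)$ with coordinate $j$ divided by $\widehat s_j$. For CUSUM weights, $\widehat M$ is the statistic $S_u$ of [1] with block length $h$.

Cut time into consecutive *sign intervals* of length
$$m=h\big\lceil n/(hL^2\log n)\big\rceil.$$
Draw an independent uniform sign for each interval, and let $e_t$ be the sign at time $t$. With $\bar Z=n^{-1}\sum_tZ_t$, the multiplier statistic
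$$\widehat M^*=\max_{w\in\mathcal W}\max_j\frac1{\widehat s_j\sqrt n}\Big|\sum_tw(t)e_t(Z_{t,j}-\bar Z_j)\Big|$$
is computable from the data. Let $c^*_\alpha$ be its conditional $(1-\alpha)$-quantile.

## 3. Preliminaries

Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The notation $Q\preceq_\kappa Q'$ means that $Q\preceq Q'+E$ for some symmetric $E$ with $\|E\|_{\max}\le\kappa$. Besides the Kolmogorov distance $d_K$, we use
$$d_+(V,V')=\sup_x\big|\mathbb E(V-x)_+-\mathbb E(V'-x)_+\big|.$$

### 3.1. Coupling, anti-concentration, and entropy

**Lemma 3.1** (Standard tools).

*(a) If $V$ and $V'$ are measurable with respect to a past and a future at lag $k$, then $|\operatorname{Cov}(V,V')|\lesssim\beta(k)^{1-2/q}\|V\|_q\|V'\|_q$ for $2<q\le\infty$.*

*(b) Cut a time interval into consecutive cells of length $g$, the last possibly shorter. On an enlarged space there are copies of the cells such that the odd copies are independent, the even copies are independent, and each copy differs from its cell with probability at most $\beta(g)$.*

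*(c) If $G\in\mathbb R^d$ is centered Gaussian with all variances at least $v>0$, then $\mathbb P(x<\max_iG_i\le x+\eta)\le\eta(\sqrt{2\log d}+2)/\sqrt v$. Consequently, for integrable $V$,*
$$d_K(V,\max_iG_i)^2\le C\sqrt{\log(d+1)/v}\;d_+(V,\max_iG_i).\tag{3.1}$$

*(d) Let $\xi$ be a standard Gaussian or Rademacher vector, $0\le f\le1$, and $\pi=\mathbb Ef(\xi)>0$. Then $\|\mathbb E[\xi f(\xi)]/\pi\|_2^2\le2\log(1/\pi)$.*

*Proof.* Part (a) is Davydov's inequality, and (b) is the sequential form of Berbee's coupling; see [2, 17]. The first claim in (c) is Nazarov's inequality [8]. For (3.1), use
$$\eta\mathbf 1\{y>x\}\le(y-x+\eta)_+-(y-x)_+\le\eta\mathbf 1\{y>x-\eta\}\tag{3.2}$$
and optimize over $\eta$. Part (d) is a familiar entropy bound; compare [18]. With $v=\mathbb E[\xi f]/\pi$, Jensen's inequality gives $e^{\|v\|_2^2}\le\mathbb E[e^{v\cdot\xi}f]/\pi\le e^{\|v\|_2^2/2}/\pi$. □

Berbee's lemma requires a gap between the coupled cells. We therefore do not use the coupling of adjacent blocks stated in [1, Lemma 3.1].

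### 3.2. A stable third-derivative bound

Fix $\lambda,s>0$ and $G\sim N(0,\Xi)$ in $\mathbb R^d$, where $\Xi$ may be singular. Define
$$F(x)=\lambda\log\sum_ie^{x_i/\lambda},\qquad U_s(x)=\mathbb EF(x+\sqrt sG),$$
$$\pi_i=\partial_iU_s,\qquad g_i=\nabla\log\pi_i,\qquad \Phi_x=\sum_i\pi_i(x)g_i(x)g_i(x)^\top .$$
The $\pi_i$ form a probability vector, and $\Phi_x$ is its Fisher information with respect to $x$. Write $\Phi_x(y)=y^\top\Phi_xy$.

**Lemma 3.2** (Smoothed maximum).

*(a) The matrices $\nabla^2U_s$ and $\Phi_x$ are positive semidefinite. The sums of their absolute entries are at most $2/\lambda$ and $4/\lambda^2$, respectively.*

*(b) $|\nabla^3U_s(x)[z,y,y']|\le2\|z\|_\infty\sqrt{\Phi_x(y)\Phi_x(y')}$.*

*(c) $\Phi_{x+z}(y)\le e^{4\|z\|_\infty/\lambda}\,\Phi_x(y)$.*

*(d) $\langle\Xi,\Phi_x\rangle\le2s^{-1}\log d$ and $\langle\Xi,\nabla^2U_s(x)\rangle\le s^{-1/2}\mathbb E\max_iG_i$.*

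*Proof.* Put $P_i=\partial_iF$. The function $\log P_i=(x_i-F)/\lambda$ is concave, and
$$\|\nabla\log P_i\|_1\le2/\lambda,\qquad -\partial_z^2\log P_i\le\|z\|_\infty^2/\lambda^2.$$
Let $\mathbb E_i$ be expectation with density $P_i(x+\sqrt sG)/\pi_i(x)$. Then $g_i=\mathbb E_i\nabla\log P_i$, so $\|g_i\|_1\le2/\lambda$. Row $i$ of $\nabla^2U_s$ is $\pi_ig_i^\top$, and $U_s$ is convex. This proves (a).

Marginals of log-concave functions are log-concave by Prékopa's theorem [15]. Hence $H_i=-\nabla^2\log\pi_i$ is positive semidefinite. Direct differentiation gives
$$H_i[z,z]=\mathbb E_i[-\partial_z^2\log P_i]-\operatorname{Var}_i(\partial_z\log P_i)\le\|z\|_\infty^2/\lambda^2.\tag{3.3}$$
Differentiating $\sum_i\pi_i=1$ twice gives
$$\sum_i\pi_iH_i=\Phi_x.\tag{3.4}$$
Now
$$\nabla^3U_s[z,y,y']=\sum_iz_i\pi_i\big\{(g_i\cdot y)(g_i\cdot y')-H_i[y,y']\big\},$$
so (b) follows from Cauchy–Schwarz and (3.4).

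For (c), compute
$$\partial_z\Phi_x(y)=\sum_i\pi_i(g_i\cdot z)(g_i\cdot y)^2-2\sum_i\pi_i(g_i\cdot y)H_i[y,z].$$
By (3.3), $|H_i[y,z]|\le\lambda^{-1}\|z\|_\infty H_i[y,y]^{1/2}$. With (3.4), this yields $|\partial_z\Phi_x(y)|\le4\lambda^{-1}\|z\|_\infty\Phi_x(y)$. Integrate along the segment from $x$ to $x+z$.

For (d), write $G=\Xi^{1/2}\xi$. Gaussian integration by parts gives $\Xi^{1/2}g_i=s^{-1/2}\mathbb E_i\xi$. Lemma 3.1(d) then gives
$$\langle\Xi,\Phi_x\rangle\le\frac2s\sum_i\pi_i\log\frac1{\pi_i}\le\frac{2\log d}s.$$
Similarly, $\langle\Xi,\nabla^2U_s\rangle=s^{-1/2}\mathbb E[G\cdot\nabla F(x+\sqrt sG)]$, and $\nabla F$ is a probability vector. □

### 3.3. Comparison for nearly one-dependent summands

The next proof combines Lemma 3.2 with the interpolation of [5, 7] and the two-neighborhood form of Stein's method [6].

**Proposition 3.3.** *Let $y_1,\dots,y_K\in\mathbb R^d$ be centered, with $\|y_b\|_\infty\le\lambda$. Suppose that, for every $b$, the β-coefficient between $(y_i)_{i\le b}$ and $(y_i)_{i\ge b+2}$ is at most $\beta_0$. Put*
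$$S=\sum_by_b,\qquad \Lambda_0=\sum_b\mathbb Ey_by_b^\top,\qquad \Lambda_1=\sum_{|b-b'|\le1}\mathbb Ey_by_{b'}^\top.$$
*Let $G\sim N(0,\Xi)$ and $\sigma^2=\max_i\Xi_{ii}$. If $A\ge1$, $\zeta\ge0$ and*
$$\Lambda_0\preceq_\kappa A\Xi,\qquad \pm(\Lambda_1-\Xi)\preceq_\kappa\zeta\Xi,$$
*then, with $L_d=\log(d+1)$ and an absolute constant $C$,*
$$d_+(\max_iS_i,\max_iG_i)\le C\Big\{A\lambda L_d\log\Big(2+\frac\sigma\lambda\Big)+\lambda K\beta_0+\frac\kappa\lambda+\zeta\sigma\sqrt{L_d}\Big\}.$$

*Proof.* Append a zero coordinate to all vectors and put $x_0=(-t,\dots,-t,0)$. Then $F(x_0+v)$ differs from $(\max_{i\le d}v_i-t)_+$ by at most $\lambda L_d$. It suffices to bound $|\varphi(1)-\varphi(0)|$, where
$$\varphi(s)=\mathbb EU_s(x),\qquad x=x_0+rS,\qquad r=\sqrt{1-s}.$$
For $0<s<1$,
$$2\varphi'(s)=\mathbb E\langle\Xi,\nabla^2U_s(x)\rangle-r^{-1}\sum_b\mathbb E[y_b\cdot\nabla U_s(x)].\tag{3.5}$$

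Consider the summands in an interval of indices and those at distance at least two from it. Their joint law is within $3\beta_0$ in total variation of the product of their laws. To see this, separate the left part, separate the right part, and rejoin these two parts. We call this step *decoupling*.

Set $\eta_b=\sum_{|b'-b|\le1}y_{b'}$ and $x_b=x_0+r\sum_{|b'-b|>2}y_{b'}$. Since $\|\nabla U_s\|_1=1$ and $y_b$ is centered, decoupling gives $|\mathbb E[y_b\cdot\nabla U_s(x-r\eta_b)]|\le C\lambda\beta_0$. Therefore
$$r^{-1}\mathbb E[y_b\cdot\nabla U_s(x)]=\int_0^1\mathbb E\nabla^2U_s(x-vr\eta_b)[y_b,\eta_b]\,dv+O(\lambda\beta_0/r).\tag{3.6}$$
All these evaluation points, including $x$, lie within $5\lambda$ of $x_b$ in the maximum norm. For any such point $x'$, Lemma 3.2(b),(c) gives, for all $y,y'$,
$$\big|(\nabla^2U_s(x')-\nabla^2U_s(x_b))[y,y']\big|\le C\lambda\{\Phi_{x_b}(y)+\Phi_{x_b}(y')\},\qquad \Phi_{x_b}\preceq C\Phi_x.\tag{3.7}$$

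Use (3.7) to move the evaluation point in (3.6) to $x_b$. By Lemma 3.2(a), the resulting main term and error term are both bounded by $C\lambda$. In both, decoupling replaces $(y_{b-1},y_b,y_{b+1})$ by an independent copy at cost $C\lambda\beta_0$. Use (3.7) again to return to $x$, and sum over $b$. The result is
$$\Big|r^{-1}\sum_b\mathbb E[y_b\cdot\nabla U_s(x)]-\mathbb E\langle\Lambda_1,\nabla^2U_s(x)\rangle\Big|\le C\lambda\,\mathbb E\langle\Lambda_0,\Phi_x\rangle+\frac{C\lambda K\beta_0}r.$$
Insert this in (3.5). The two matrix hypotheses and Lemma 3.2(a),(d) give
$$|\varphi'(s)|\le C\Big\{A\lambda\min\Big(\frac{L_d}s,\frac{\sigma^2}{\lambda^2}\Big)+\frac{\lambda K\beta_0}{\sqrt{1-s}}+\frac\kappa\lambda+\zeta\sigma\sqrt{\frac{L_d}s}\Big\}.$$
Integration over $s$ completes the proof. □

## 4. Main results

### 4.1. Tuning parameters and shorthand

Define
$$\lambda_0=\frac{uh}{\sqrt n},\qquad R_1=\lambda_0L^{3/2},\qquad R_2=\Big(\frac{hL^5}n\Big)^{1/4}.$$
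Put $R=R_1$ if Assumption 2.4 is imposed, and $R=R_1+R_2$ otherwise. Note that
$$R_2\le R_1\iff u^4h^3\ge n/L.\tag{4.1}$$
This holds whenever $\delta\le2$ and $u\ge(n/(hL))^{1/q}$, which includes the level $(n/L)^{1/q}$ of the order used in [1]. It also holds for every $u\ge1$ when $a\le2$.

Because $\mathcal T_u$ is 1-Lipschitz, Assumption 2.2 and Lemma 3.1(a) bound $\|\Gamma_u(r)\|_{\max}$ by a fixed summable sequence. Lemma 3.1(a) with $q=\infty$ and (2.1) also control its tail:
$$\sum_r\|\Gamma_u(r)\|_{\max}\lesssim1,\qquad \sum_{|r|>h}\|\Gamma_u(r)\|_{\max}\lesssim\lambda_0^2L.\tag{4.2}$$

Let $\Sigma$ denote the covariance of $G_t$. Apart from a lower bound on its diagonal, the next two proofs use only
$$\|\Sigma-\Sigma_u\|_{\max}\lesssim\lambda_0^2L\tag{4.3}$$
and, in place of Assumption 2.4,
$$h^{-1}\operatorname{Cov}(Z_1+\dots+Z_h)\preceq_{C\lambda_0^2L}A\Sigma.\tag{4.4}$$
Section 4.5 uses this freedom.

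### 4.2. Gaussian approximation

**Theorem 4.1** (Finite-sample Gaussian approximation). *Assume 2.1–2.3 and let $\mathcal W$ be admissible. Then*
$$d_K\big(M(\mathcal W;Z),M(\mathcal W;G)\big)\lesssim\sqrt R\,\log n.\tag{4.5}$$
*If $R\log n\le1$, then also*
$$d_+\big(M(\mathcal W;Z),M(\mathcal W;G)\big)\lesssim RL^{-1/2}\log^2n.\tag{4.6}$$
*Both bounds remain true for the family $\{we,we':w\in\mathcal W\}$, uniformly over deterministic sign sequences $e,e'$ that are constant on the sign intervals.*

*Proof.* If $R\log n>1$, (4.5) is trivial. Otherwise it follows from (4.6) and (3.1). We prove (4.6) for the signed family, which includes the original family as the case $e=e'\equiv1$.

Let $W_t$ list the numbers $\pm w(t)e_t$ and $\pm w(t)e_t'$. The statistic is the largest coordinate of $n^{-1/2}\sum_tW_t\otimes Z_t$, a vector of dimension at most $4np$. Its Gaussian counterpart has covariance
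$$\Xi=n^{-1}\sum_tW_tW_t^\top\otimes\Sigma.$$

**Case 1: Assumption 2.4 holds.** Use $K=\lfloor n/h\rfloor$ blocks of length $h$. Discard the incomplete block, and freeze the weights on block $b$ at their first value $\bar W_b$. Signs are constant on blocks and each $w$ has bounded variation. These changes therefore move the statistic by $O(\lambda_0)$ and the entries of $\Xi$ by $O(h/n)=O(\lambda_0^2)$.

Let $z_b$ be $n^{-1/2}$ times the sum of $Z_t$ over block $b$. Put $y_b=\bar W_b\otimes z_b$ and $Q_i=\mathbb Ez_1z_{1+i}^\top$. Then
$$\|y_b\|_\infty\lesssim\lambda_0,\qquad K\beta(h)\lesssim L,\qquad \|Q_i\|_{\max}\lesssim\lambda_0^2.$$
Take $\kappa=C\lambda_0^2L$. Condition (4.4) gives $\Lambda_0\preceq_\kappa A\Xi$.

By (4.2) and (4.3), $Q_0+Q_1+Q_1^\top$ is within $O(\kappa h/n)$ of $h\Sigma/n$ entrywise. Thus, up to entries of size $O(\kappa)$,
$$\Lambda_1-\Xi=\sum_{b<K}(N_b+N_b^\top),\qquad N_b=\bar W_b(\bar W_{b+1}-\bar W_b)^\top\otimes Q_1.$$
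The terms inside sign intervals have entries totaling $O(\lambda_0^2)$, by bounded variation. The same bound holds for the single term at the last boundary between sign intervals.

At every other boundary, apply $\pm(vv'^\top+v'v^\top)\preceq vv^\top+v'v'^\top$ with $v=\bar W_b\otimes z_1$ and $v'=(\bar W_{b+1}-\bar W_b)\otimes z_2$. This gives
$$\pm(N_b+N_b^\top)\preceq(3\bar W_b\bar W_b^\top+2\bar W_{b+1}\bar W_{b+1}^\top)\otimes Q_0.$$
Replace each outer product by its average over the $m/h$ blocks of its sign interval. The total entrywise cost is again $O(\lambda_0^2)$, and the resulting sum is at most $(5h/m)\Lambda_0$ in the semidefinite order.

Proposition 3.3 therefore applies with $\zeta=5Ah/m$. Since $hL/m\le R_1^2\log n\le R_1$, its bound is $O(R_1L^{-1/2}\log n)$.

**Case 2: the general case.** Put $\lambda_1=RL^{-3/2}$, so that $\lambda_0\le\lambda_1\le1$. Use blocks of length $\ell=h\lceil n\lambda_1^2/h\rceil\le2n\lambda_1^2$, the last possibly shorter. Let $Y_1,\dots,Y_K$ be the block sums of $n^{-1/2}W_t\otimes Z_t$. Since $\lambda_1^4\ge h/(nL)$ and $hL^4/n\le R_1R_2^2$,
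$$h/\ell\le\lambda_1^2L,\qquad h/m\le\lambda_1^2L.\tag{4.7}$$

*Covariances.* Compare $\Xi$ with either $\Lambda_0$ or $\Lambda_1$, formed from the $Y_b$. Lags above $h$, and the error in (4.3), contribute $O(\lambda_0^2L)$ to each entry. At a lag $|r|\le h$, at most $O(Kh)$ terms are lost at block boundaries. Replacing $W_{t+r}$ by $W_t$ costs $O(h+hn/m)$ after summation over $t$. Dividing by $n$ and using (4.2) and (4.7), we find that both matrices are within $O(\lambda_1^2L)$ of $\Xi$ entrywise.

*Tails of a block.* Set $\lambda=C_1\lambda_1\log n$, with $C_1$ large, and fix a coordinate $i$. Apply Lemma 3.1(b) with cells of length $g$. Let $Y^\circ$ be the sum, in coordinate $i$, of the copies of one parity within one block. Its summands are independent, centered and bounded by $Cug/\sqrt n$. Its variance is $O(\lambda_1^2)$ by (4.2). Bernstein's inequality [3] gives
$$\mathbb P(|Y^\circ|>x)\le2\exp\big\{-c\min\big(x^2/\lambda_1^2,\ x\sqrt n/(ug)\big)\big\}.\tag{4.8}$$
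For $x\ge\lambda$, choose $g=\lfloor hx/\lambda\rfloor$ and bound the coupling error by Markov's inequality:
$$\mathbb P(|Y_{b,i}|>x)\lesssim n^{-10}+\frac{u\ell}{x\sqrt n}\,\bar\beta(\lfloor hx/\lambda\rfloor).$$
Since $|Y_{b,i}|\lesssim n$, integration and (2.1) yield
$$\sum_b\mathbb E\big[Y_{b,i}^2\mathbf 1\{|Y_{b,i}|>\lambda\}\big]\lesssim n^{-6}+u\sqrt n\,\lambda\bar\beta(h)\lesssim\lambda^2L.\tag{4.9}$$

*Clipping.* Put $y_b=\mathcal T_\lambda(Y_b)-\mathbb E\mathcal T_\lambda(Y_b)$. By (4.9), $\sum_b|\mathbb E\mathcal T_\lambda(Y_{b,i})|\lesssim\lambda L$. For real $v,v'$,
$$|vv'-\mathcal T_\lambda(v)\mathcal T_\lambda(v')|\le v^2\mathbf 1\{|v|>\lambda\}+v'^2\mathbf 1\{|v'|>\lambda\}.$$
Hence the matrices $\Lambda_0,\Lambda_1$ formed from the $y_b$ are within $O(\lambda^2L)$ of $\Xi$ entrywise.

To control the removed part in all coordinates at once, couple the whole sample with $g=h$. The number $N$ of mismatched cells satisfies $\mathbb EN\lesssim L$ by (2.1). Moreover,
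$$\sum_b(|Y_{b,i}|-\lambda)_+\le C\lambda_0N+\sum_{\text{parities}}\sum_b(|Y^\circ_{b,i}|-\lambda/2)_+.$$
For each parity, the terms of the inner sum are independent. By (4.8), each satisfies
$$\mathbb E\exp\{c'(|Y_{b,i}^\circ|-\lambda/2)_+/\lambda_1\}\le1+1/n.$$
The expected maximum over $i$ of that sum is therefore $O(\lambda_1L)$. It follows that
$$\mathbb E\Big\|\sum_b(Y_b-y_b)\Big\|_\infty\lesssim\lambda L.$$

Finally, apply Proposition 3.3 to the $y_b$, with bound $2\lambda$, $A=1$, $\zeta=0$, $\kappa=C\lambda^2L$ and $K\beta_0\lesssim L$. The total error is $O(\lambda L\log n)$, which is (4.6). □

### 4.3. Exact asymptotic size for the self-normalized test

**Theorem 4.2** (Block multiplier calibration). *Assume 2.1–2.3 with fixed constants, let $\mathcal W$ be admissible, and suppose $R\log^2n\to0$. Then*
$$\sup_x\big|\mathbb P(\widehat M^*\le x\mid X)-\mathbb P(\widehat M\le x)\big|\to0\quad\text{in probability},$$
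*and $\mathbb P(\widehat M>c^*_\alpha)\to\alpha$ for every $\alpha\in(0,1)$. The same holds with every $\widehat s_j$ replaced by $1$.*

*Proof.* **Scales and centering.** Put $v_j^2=h^{-1}\operatorname{Var}(\sum_{t\le h}Z_{t,j})$. Here $h\to\infty$, so the $v_j$ are eventually bounded above and away from zero, uniformly in $j$.

The variables $z_{b,j}^2$ from Case 1 are bounded by $4\lambda_0^2$, and their variances sum over $b$ to $O(\lambda_0^2)$. Apply Lemma 3.1(b), with $O_P(L)$ mismatches, and then Bernstein's inequality. This gives
$$\max_j\Big|\sum_b(z_{b,j}^2-\mathbb Ez_{b,j}^2)\Big|=O_P(\lambda_0\sqrt L+\lambda_0^2L)=o_P(1/L).$$
Theorem 4.1 gives $\|\bar Z\|_\infty=O_P(\sqrt{L/n})$. Empirical centering thus changes $\widehat s_j^2$ by $O_P(hL/n)=o_P(1/L)$, uniformly in $j$. Hence
$$\max_j|\widehat s_j/v_j-1|=o_P(1/L).$$

Both statistics with deterministic scales and true centering are $O_P(\sqrt L)$ by Theorem 4.1. Estimating the scales therefore changes them by $o_P(L^{-1/2})$. By summation by parts and Doob's inequality, the term involving $\bar Z$ in $\widehat M^*$ is at most
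$$O_P(1)\,\|\bar Z\|_\infty n^{-1/2}\max_t|e_1+\dots+e_t|=O_P(\sqrt{Lm/n})=o_P(L^{-1/2}).$$
Errors of this size do not affect Kolmogorov closeness to the Gaussian maximum, by Lemma 3.1(c). Dividing coordinate $j$ by $v_j$ changes only the constants in Theorem 4.1. We may thus assume unit scales and true centering.

**Gaussian data.** Define
$$F_0(x)=\mathbb P(M(\mathcal W;G)\le x),\qquad F_G^*(x)=\mathbb P_e(M(\mathcal We;G)\le x),$$
$$\Psi_x=\mathbb E_e(M(\mathcal We;G)-x)_+.$$
By symmetry, $\mathbb E\Psi_x=\mathbb E(M(\mathcal W;G)-x)_+$.

Write $G_t=\Sigma^{1/2}\xi_t$. For fixed $G$, let $I(e)$ record the maximizing weight, coordinate and sign, with an extra value when the positive part vanishes. It takes at most $2np+1$ values. Differentiation, Jensen's inequality and Lemma 3.1(d) give, almost everywhere,
$$\sum_t\|\nabla_{\xi_t}\Psi_x\|_2^2\lesssim\frac1n\sum_t\mathbb E_e\big[\mathbb E_e(e_t\mid I)^2\big]\lesssim\frac{mL}n\lesssim\frac1{L\log n}.$$
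The Gaussian Poincaré inequality, $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|_2^2$ [3], gives the same bound for $\operatorname{Var}\Psi_x$. By (3.2) and Lemma 3.1(c),
$$\sup_x\mathbb E|F_G^*(x)-F_0(x)|\lesssim\inf_{\eta>0}\Big\{\eta\sqrt L+\frac1{\eta\sqrt{L\log n}}\Big\}\to0.$$

**Transfer to the data.** We use Hoeffding's two-copy argument [12]. Define $F_Z^*$ in the same way as $F_G^*$. For independent sign sequences $e,e'$,
$$\mathbb E[F_Z^*(x)^2]=\mathbb E_{e,e'}\mathbb P\big(M(\mathcal We\cup\mathcal We';Z)\le x\big).$$
By Theorem 4.1, the first two moments of $F_Z^*(x)$ differ from those of $F_G^*(x)$ by $o(1)$, uniformly in $x$. Hence $\sup_x\mathbb E(F_Z^*(x)-F_0(x))^2\to0$.

Since $F_0$ is continuous, monotonicity and a finite grid of its quantiles give $\sup_x|F_Z^*(x)-F_0(x)|\to0$ in probability. Together with (4.5), this proves the first claim. It also gives $F_0(c^*_\alpha)\to1-\alpha$ in probability, which proves the second. □

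### 4.4. Necessity of the dimension condition

**Theorem 4.3** (Failure of Gaussian calibration). *Fix $\delta>0$, $\alpha\in(0,1)$, and either geometric mixing or an exponent $a>1$. Suppose*
$$\log^2n\le\log p\le\sqrt n,\qquad 1\le u\le\sqrt n,\qquad R_1\ge\log^4n.$$
*There are null processes with uniformly bounded coordinatewise $(2+\delta)$th moments, satisfying Assumptions 2.1, 2.3 and 2.4 with fixed constants, such that*
$$\mathbb P(T_u>c_\alpha)\to1.$$
*Here $c_\alpha$ is the exact $(1-\alpha)$-quantile of the Gaussian counterpart of $T_u$.*

*Proof.* **Construction.** Put $P=\lfloor\sqrt p\rfloor$. Index $P^2$ coordinates by $(i,j)\in\{1,\dots,P\}^2$, and fill any remaining coordinates with duplicates. Set
$$\omega=n^{-q-4},\qquad N_0=\frac{\log P}{4\log(1/\omega)},\qquad \rho=\frac{N_0}n.$$
Take $k=\lceil\rho^{-1/(a+1)}\rceil$ in the polynomial case and $k=1$ in the geometric case.

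Choose the following variables independently: uniform signs $\xi_{t,i}$, Bernoulli$(\rho)$ variables $B_t$, and marks $V_{t,ij}\in\{0,\pm1\}$ taking each nonzero value with probability $\omega$. Put $B_t'=B_t\prod_{r=1}^{k-1}(1-B_{t-r})$ and
$$X_{t,ij}=\frac12\xi_{t,i}+\frac u2\sum_{r=0}^{k-1}B'_{t-r}V_{t-r,ij}.$$
The second term consists of nonoverlapping bursts of length $k$. Thus $|X_{t,ij}|\le u$, and truncation has no effect.

The $q$th moments are bounded and the long-run variances are at least $1/4$. The marks are centered, so all autocovariance matrices are positive semidefinite. Assumption 2.4 therefore holds with $A=1$.

For $k=1$, the observations are independent. In general, $\beta(r)=0$ for $r\ge2k$. The observations at positive times agree with a function of positive-time innovations unless $B_t=1$ for some $-2k<t\le0$. Hence $\beta(r)\le4k\rho\lesssim k^{-a}$ for all $r\ge1$ in the polynomial case. This verifies Assumption 2.1.

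**The Gaussian quantile.** Bursts contribute $O(n^{-3})$ to each long-run variance. The other component has only $P$ distinct coordinates. A Gaussian union bound gives
$$c_\alpha\le\tfrac12\sqrt{2\log P}+C_\alpha\frac{\log n}{\sqrt L}.\tag{4.10}$$

**The statistic.** At the split $\lfloor n/2\rfloor$, the CUSUM of $(\xi_{t,i})_t$ equals a normalized simple random walk up to $O(n^{-1/2})$. By Stirling's formula, that walk exceeds $x$ with probability at least $cn^{-1}e^{-x^2/2}$ when $0\le x\le n^{1/4}$. Take $x^2=2\log P-4\log n$. With probability tending to one, some $i^\star$ has a CUSUM value of at least
$$\sqrt{2\log P}-C\frac{\log n}{\sqrt L}.$$

Since $N_0\to\infty$ and $k\rho\to0$, the number of bursts meeting the sample lies in $[N_0/2,2N_0]$ with probability tending to one. Condition on $\xi$ and $B$. For each $j$, the probability that every mark in coordinate $(i^\star,j)$ agrees in sign with its burst's total CUSUM weight is at least $\omega^{2N_0}=P^{-1/2}$. These $P$ events are independent, so one occurs with probability tending to one.

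All but three bursts lie inside the sample and on one side of the split. In the selected coordinate, the bursts therefore add at least
$$\frac{c\,ukN_0}{\sqrt n}\gtrsim\frac{R_1}{\sqrt L\log^2n}\ge\frac{\log^2n}{\sqrt L},$$
where we used $k\gtrsim h/\log n$ and $N_0\asymp L/\log n$. Comparison with (4.10) proves the theorem. □

### 4.5. The exact threshold for Gaussian inference on the mean

Theorem 4.3 concerns one statistic. For the mean vector there is a converse for all estimators. Under Assumption 2.2(a), define
$$\nu=\frac{q(a+1)}{a+q},\qquad \theta_\star=\frac{\nu-2}{3\nu-2},\qquad u_\star=\Big(\frac n{hL}\Big)^{1/q},$$
with $\nu=q$ under geometric mixing. The index $\nu$ is the one in Rio's Fuk–Nagaev inequality [17]. Let $z_\alpha(\Sigma)$ be the $(1-\alpha)$-quantile of $\|N(0,\Sigma)\|_\infty$.

**Theorem 4.4** (Exact dimension exponent). *Consider processes with $\|\mu\|_\infty\le1$ satisfying Assumptions 2.1 and 2.2(a), and Assumption 2.3 for $u=\infty$. If $\delta>2$, also impose Assumption 2.4 for $u=\infty$. Fix $\alpha\in(0,1)$.*

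*(i) If $\log p\le n^\theta$ with $\theta<\theta_\star$, then, uniformly over such processes with fixed constants,*
$$d_K\big(\sqrt n\|\widehat\mu_{u_\star}-\mu\|_\infty,\ \|N(0,\Sigma_\infty)\|_\infty\big)\to0.$$
*The band $\widehat\mu_{u_\star}\pm c_\alpha^*/\sqrt n$, computed with $w\equiv1$ and unit scales, has simultaneous coverage tending to $1-\alpha$. The Kolmogorov distance between $T_{u_\star}$ and the Gaussian max-CUSUM with covariance $\Sigma_\infty$ also tends to zero.*

*(ii) If $\log p\ge n^\theta$ with $\theta>\theta_\star$, there are fixed constants for which every estimator sequence $\widetilde\mu$ satisfies*
$$\inf\mathbb P\big(\sqrt n\|\widetilde\mu-\mu\|_\infty\le z_\alpha(\Sigma_\infty)\big)\to0.$$
*The infimum is over the stated class. It may be restricted to processes satisfying Assumption 2.4 with $u=\infty$ and $A=1$.*

*Proof.* **Part (i).** Take $u=u_\star$ and put $D_t=X_t-\mathcal T_u(X_t)$. The moment assumption gives
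$$\mathbb E|D_{t,j}|\lesssim u^{1-q},\qquad \|D_{t,j}\|_{q/(q-1)}\lesssim u^{2-q}.$$
The normalized bias is therefore $O(\sqrt nu^{1-q})=O(\lambda_0L)$. Hölder's inequality at lags up to $h$, and Lemma 3.1(a) at larger lags, give
$$\sum_r\|\Gamma_u(r)-\Gamma_\infty(r)\|_{\max}\lesssim hu^{2-q}+h\bar\beta(h)^{1-2/q}\lesssim hu^{2-q}=\lambda_0^2L.$$
Thus (4.3) holds with $\Sigma=\Sigma_\infty$, and so does (4.4) when Assumption 2.4 is imposed. If $\delta\le2$, (4.1) gives $R_2\le R_1$.

Up to constants, and a power of $\log n$ in the geometric case,
$$R_1=n^{1/\nu-1/2}L^{3/2-1/\nu}.$$
This tends to zero polynomially when $\theta<\theta_\star$. Theorems 4.1 and 4.2 apply. The bias is $O(R_1/\sqrt L)$ and is negligible by Lemma 3.1(c).

**Part (ii): construction.** By duplicating coordinates, we may assume $\theta<1/2$ and $p=P^2$, with $P=\lfloor\exp(n^\theta/2)\rfloor$. Put
$$N_0=\frac{\log P}{4\log n},\qquad \rho=\frac{N_0}n,\qquad H=(k\rho)^{-1/q},$$
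where $k$ is defined from $\rho$ as in Theorem 4.3.

Cluster $i$ has parameters $m_i\in[-1/2,1/2]$ and $J_i\in\{1,\dots,P\}$. Let
$$X_{t,ij}=m_i+\xi_{t,i}+H\sum_{r=0}^{k-1}B_{t-r}V_{t-r,ij}.$$
Here the $\xi_{t,i}$ are standard normal and the $B_t$ are Bernoulli$(\rho)$. The marks are Bernoulli$(1/n)$ for $j\ne J_i$ and equal $1$ for $j=J_i$. All these variables are independent.

The $q$th moment of a Binomial$(k,\rho)$ variable is $O(k\rho)$, so the moment condition holds. Mixing follows as before. The long-run variances are at least one, the autocovariances are positive semidefinite, and $\|\mu\|_\infty\le1$ for large $n$.

Put $\lambda=Hk/\sqrt n\asymp n^{-1/2}(n/N_0)^{1/\nu}$. On the $\sqrt n$ scale, coordinate $J_i$ has a mean exceeding the others in its cluster by
$$r_n=\lambda N_0(1-1/n).$$
Since $\theta>\theta_\star$, we have $r_n\sqrt{\log P}\ge n^c$ for some $c>0$ and all large $n$.

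**The Gaussian radius.** The long-run covariance of the bursts is
$$\lambda^2N_0\big\{\operatorname{diag}(\operatorname{Var}V_{0,ij})+(1-\rho)\,\mathbb EV_0\,\mathbb EV_0^\top\big\}.$$
The diagonal part in braces has entries at most $1/n$, and the other part has rank one. The corresponding Gaussian maximum is therefore $O_P(\lambda\sqrt{N_0})$. The radius $z=z_\alpha(\Sigma_\infty)$ does not depend on the parameters, and
$$z\le\sqrt{2\log P}+C_\alpha\big\{(\log P)^{-1/2}+\lambda\sqrt{N_0}\big\}\le\sqrt{2\log P}+r_n/4$$
eventually. For a standard normal $\xi$, the Gaussian tail lower bound now gives
$$P\cdot\mathbb P(|\xi|>z-r_n/2)\to\infty.\tag{4.11}$$

**The Bayes bound.** Give all $m_i$ and $J_i$ independent uniform priors. Reveal the relevant burst times, their marks, and all $m_i+\xi_{t,i}$. These determine the observations, and the parameters remain independent under the posterior.

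The posterior of $J_i$ is uniform on the set $\mathcal A_i$ of coordinates whose revealed marks all equal one. With probability tending to one, there are at most $2N_0$ bursts. Each other coordinate then belongs to $\mathcal A_i$ with probability at least $P^{-1/2}$. Hence every $\mathcal A_i$ has at least two elements with probability tending to one.

Let $\bar y_i$ be the sample mean of $m_i+\xi_{t,i}$. With probability tending to one, at least $P/4$ clusters have $|\bar y_i|\le1/4$. For such a cluster, the posterior density of $\sqrt n(m_i-\bar y_i)$ dominates the standard normal density on $[-\sqrt n/4,\sqrt n/4]$.

In this cluster, the normalized estimation errors have the form
$$b_j-r_n\mathbf 1\{j=J_i\}-\sqrt n\,m_i,$$
where the $b_j$ are determined by the revealed data. Their range can be less than $r_n$ only if $J_i$ is the unique maximizer of $b_j$. With posterior probability at least $1/2$, it is not. In that case, all errors can lie in $[-z,z]$ only if $\sqrt n\,m_i$ lies in a specified, possibly empty, interval of length at most $(2z-r_n)_+$.

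The posterior probability of failure in this cluster is consequently at least
$$\tfrac12\big\{\mathbb P(|\xi|>z-r_n/2)-2e^{-n/32}\big\}.$$
Failures in different clusters are conditionally independent. By (4.11) and $Pe^{-n/32}\to0$, the Bayes probability of simultaneous coverage tends to zero. The infimum over parameters is no larger. □

## 5. Dimension exponents and implementation guidance

Table 1 lists the critical exponent $\theta$ in $\log p=n^\theta$ for Gaussian calibration of $T_u$. The entries follow from Theorems 4.1 and 4.3.

**Table 1.** Critical exponents. For the rows shown, attainability in the last column uses Assumption 2.4. The other columns do not use it.

| Moments and mixing | $u=(n/L)^{1/q}$ | $u=u_\star$ | Bounded $u$ |
|---|---|---|---|
| $\delta=1$, $a=4$ | $0$ | $1/31$ | $3/13$ |
| $\delta=2$, $a=5$ | $1/13$ | $1/9$ | $1/4$ |
| $\delta=1$, geometric | $1/7$ | $1/7$ | $1/3$ |
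| $\delta=2$, geometric | $1/5$ | $1/5$ | $1/3$ |

Three conclusions follow. First, under polynomial mixing the truncation level of [1] is unnecessarily high. The smaller level $u_\star$ enlarges the admissible dimension and still reproduces the untruncated Gaussian law.

Second, a break test does not need to estimate $\mu$, so bounded truncation is allowed. It gives the exponent $(a-1)/(3a+1)$, unconditionally for $1<a\le2$ and under Assumption 2.4 for all $a>1$. Under geometric mixing and Assumption 2.4, it gives the same exponent $1/3$ as for independent data.

Third, the procedure uses two block lengths. Scales are estimated from blocks of length $h$, while the multipliers are constant on about $L^2\log n$ longer intervals.

## 6. Conclusions and future directions

Under the stated conditions, $uhL^{3/2}/\sqrt n$ determines up to logarithms whether Gaussian calibration is uniformly valid. The lower-bound examples explain this quantity. A sample can contain about $L$ bursts of length $h$, and some coordinate can align with all of them. This moves the maximum by about $uhL/\sqrt n$, while the Gaussian maximum may fluctuate on a scale as small as $L^{-1/2}$.

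Several questions remain. We have not determined whether Assumption 2.4 can be removed when $R_2$ dominates $R_1$. The logarithmic factors and the power of $R$ in (4.5) are not claimed to be optimal. The tuning requires an upper bound on the mixing profile of the whole vector process, with constants independent of $p$. Finally, Theorem 4.3 does not exclude non-Gaussian calibrations of the break test beyond its threshold.
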